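# A short proof of asymptotic normality in tests for redundant systems with "warm" stand-by units

Claude

*Autonomous unpublished manuscript*

The statistic of Bagdonavičius, Masiulaitytė and Nikulin for testing fluent switching is written exactly as a sum of sample means and one integral. Their limit theorem for the accelerated failure time (AFT) model then follows from the law of large numbers and the classical central limit theorem. The companion theorem for Sedyakin's model is shown to be false as printed, and a corrected version is proved from the same identity.

**Keywords:** AFT model; Asymptotic normality; Goodness-of-fit; Mean failure time; Redundant system; Sedyakin model

**AMS Subject Classification:** 60K10; 62G10; 62G20; 62G30

## 1. Introduction

A "warm" stand-by unit works under reduced stress while the main unit is alive, and takes the full, "hot" stress when the main unit fails. If this switch does no damage, the reliability of the system can be predicted from trials of single units. So the absence of damage can be tested by comparing the prediction with observed failures of whole systems.

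Let $F_1$ and $F_2$ be the c.d.f.'s of the failure time in "hot" and "warm" conditions. We take them continuous, with $F_j(0)=0$, and set $S_j=1-F_j$. By the principle of Sedyakin [2], time $y$ in "warm" conditions ages a unit as much as time $g(y)$ in "hot" conditions, where $g$ is an increasing bijection of $[0,\infty)$ with

$$F_1(g(y))=F_2(y).$$

Thus $g(y)$ is a virtual age in the sense of [3]. For more on such systems see [1], [4].

Hypothesis $H_0$: given that the main unit fails at time $y$, the c.d.f. of the stand-by unit is $F_2(t)$ for $t\le y$ and $F_1(t+g(y)-y)$ for $t>y$.

Hypothesis $H_0^*$ (AFT model): $H_0$ holds with $g(y)=ry$ for some $r>0$.

In both cases a system with one stand-by unit has the c.d.f.

$$F(t)=\int_0^t F_1(t+g(y)-y)\,dF_1(y). \tag{1}$$

In 2007 Bagdonavičius, Masiulaitytė and Nikulin [1] proposed a test of (1) and gave its limit law under $H_0^*$ (Theorem 3.1) and, by a similar argument, under $H_0$ (Theorem 3.2). Their proof, the only one known to us, splits a difference of two estimators into seven terms. Three are dropped without an estimate. The other four are replaced by integrals of limiting Gaussian processes over unbounded domains, and the variances of these integrals are then computed.

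We compute the mean failure time first and pass to the limit afterwards. This proves Theorem 3.1 of [1] in full, and without its conditions on the densities. No convergence of processes is needed for it, and the variance is read off from three independent sums.

Theorem 3.2 of [1] cannot be proved as printed. Its variance contains an error, and its assumptions do not even make the statistic tight (Section 4). We prove it with the variance corrected and one tail condition added. We do not claim that this condition is the weakest possible.

The general devices used below are not new. The separation of a linear and a quadratic part goes back to von Mises [5], and Beutner and Zähle [6] write both parts as integrals of the empirical process. The effect of an estimated parameter on such statistics was studied by Randles [7]. The pointwise linearization used under $H_0$ is the usual one for the P-P plot [8], [9], and tail conditions for related quantile-based estimators are studied in [10]. No result of [1] or [5]–[10] is used in the proofs.

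## 2. Nonparametric estimation of the mean failure time of the redundant system

The data are three independent complete samples:

a) $T_{11},\dots,T_{1n_1}$ from $F_1$ ("hot" units);

b) $T_{21},\dots,T_{2n_2}$ from $F_2$ ("warm" units);

c) $T_{01},\dots,T_{0n_0}$ from $F_0=F$ (systems), where $n_0=n$.

Denote by $\mu_j$, $\hat\mu_j$ and $\hat F_j=1-\hat S_j$ the mean, the sample mean and the empirical c.d.f. for sample $j$. Throughout,

$$n\to\infty,\qquad n_j/n\to l_j\in(0,\infty)\quad(j=1,2),\qquad \mathbf E T_{11}^2<\infty. \tag{2}$$

The moment condition is implicit in [1]: the limit variance there contains $\mathbf{Var}(T_{01})$, and a system lives at least as long as its main unit. Integrals without limits are taken over $(0,\infty)$.

The estimator of $g$ is

$$\hat g(y)=\hat ry,\quad \hat r=\hat\mu_1/\hat\mu_2\quad(\text{for }H_0^*),\qquad \hat g(y)=\inf\{s\ge0:\hat F_1(s)\ge\hat F_2(y)\}\quad(\text{for }H_0),$$

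and the statistic of [1] is

$$X=\sqrt n\int[\hat F_0(t)-\tilde F(t)]\,dt,\qquad \tilde F(t)=\int_0^t\hat F_1(t+\hat g(y)-y)\,d\hat F_1(y).$$

Let $\xi,\eta$ be independent with c.d.f. $F_1$. Conditioning on $\xi$ shows that (1) is the c.d.f. of

$$\xi+(\eta-g(\xi))^+=\xi+\int\mathbf 1_{\{g(\xi)\le x<\eta\}}\,dx .$$

This variable is at most $\xi+\eta$, so $\mathbf ET_{01}^2<\infty$. The representation uses no continuity, so it also holds for $\tilde F$, with $\hat F_1,\hat g$ in place of $F_1,g$. Hence the means of $F$ and $\tilde F$ are

$$\mu_0=\mu_1+\int S_1G\,dx,\qquad \tilde\mu=\hat\mu_1+\int\hat S_1\hat G\,dx, \tag{3}$$

where

$$G(x)=F_1(g^{-1}(x)),\qquad \hat G(x)=\frac1{n_1}\sum_{i=1}^{n_1}\mathbf 1_{\{\hat g(T_{1i})\le x\}}.$$

Set

$$I(t)=t,\qquad D_j=\sqrt n(\hat F_j-F_j),\qquad \nu_j(\varphi)=\frac{\sqrt n}{n_j}\sum_{i=1}^{n_j}[\varphi(T_{ji})-\mathbf E\varphi(T_{ji})].$$

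If $h\ge0$ and $\gamma$ is $I$ or $g$, then Fubini's theorem gives

$$\int h(x)D_j(\gamma^{-1}(x))\,dx=-\nu_j(\varphi),\qquad \varphi(t)=\int_0^{\gamma(t)}h(x)\,dx, \tag{4}$$

provided $\mathbf E\varphi(T_{j1})<\infty$. We shall use (4) with the functions

$$
\begin{aligned}
a(t)&=\int_0^tG(x)\,dx=tF_1(g^{-1}(t))-\mathbf E\big(\mathbf 1_{\{g(T_{11})\le t\}}g(T_{11})\big),\\
b(t)&=\int_0^{g(t)}S_1(x)\,dx=g(t)S_2(t)+\mathbf E\big(\mathbf 1_{\{T_{21}\le t\}}g(T_{21})\big).
\end{aligned}\tag{5}
$$

The second expressions hold because $g(T_{11})$ has c.d.f. $G$ and $g(T_{21})$ has c.d.f. $F_1$. Note that $0\le a(t)\le t$ and $0\le b\le\mu_1$.

Now $X=\sqrt n(\tilde\mu-\hat\mu_0)$ and $\hat S_1\hat G-S_1G=\hat S_1(\hat G-G)-(\hat F_1-F_1)G$. So (3) and (4) give the exact identity

$$X=-\nu_0(I)+\nu_1(I+a)+Z,\qquad Z=\sqrt n\int\hat S_1(\hat G-G)\,dx. \tag{6}$$

## 3. Goodness-of-fit

Only the term $Z$ remains to be studied. We begin with the AFT model.

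**Theorem 3.1:** *Let (2) and $H_0^*$ hold. Then $X\xrightarrow{\mathcal D}N(0,\sigma^2)$, with*

$$\sigma^2=\mathbf{Var}(T_{01})+\frac1{l_1}\mathbf{Var}(H(T_{11}))+\frac{c^2r^2}{l_2}\mathbf{Var}(T_{21}),\qquad c=\frac1{\mu_2}\int yS_2(y)\,dF_1(y),$$

$$H(x)=x[c+r-1-F_1(x/r)-rF_2(x)]+r\mathbf E(\mathbf 1_{\{T_{11}\le x/r\}}T_{11})+r\mathbf E(\mathbf 1_{\{T_{21}\le x\}}T_{21}).$$

**Proof:** Here $G(x)=F_1(x/r)$ and $\hat G(x)=\hat F_1(x/\hat r)$. Adding and subtracting $\hat F_1(x/r)$, we get

$$Z=\int S_1(x)D_1(x/r)\,dx-\frac1{\sqrt n}\int D_1(x)D_1(x/r)\,dx+\sqrt n\int\hat S_1(x)[\hat F_1(x/\hat r)-\hat F_1(x/r)]\,dx .$$

The first term is $-\nu_1(b)$ by (4).

By the Cauchy–Schwarz inequality the second term is at most $\sqrt{r/n}\int D_1^2\,dx$ in absolute value. It is $o_P(1)$, because

$$\mathbf E\int D_1^2\,dx=\frac n{n_1}\int F_1S_1\,dx\le\frac n{n_1}\mu_1 .$$

The third term equals

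$$-\frac{\sqrt n}{n_1}\sum_{i=1}^{n_1}\int_{rT_{1i}}^{\hat rT_{1i}}\hat S_1(x)\,dx=-\sqrt n\int_r^{\hat r}\hat C(s)\,ds,\qquad \hat C(s)=\frac1{n_1}\sum_{i=1}^{n_1}T_{1i}\hat S_1(sT_{1i}).$$

By the Glivenko–Cantelli theorem and the law of large numbers, $\hat C(s)\xrightarrow{P}C(s)=\int yS_1(sy)\,dF_1(y)$ for each $s>0$. The function $C$ is continuous and $C(r)=c\mu_2$. Since $\hat C$ is non-increasing, its average between $r$ and $\hat r$ lies in $[\hat C(r+\delta),\hat C(r-\delta)]$ when $|\hat r-r|<\delta<r$. As $\hat r\xrightarrow{P}\mu_1/\mu_2=r$, this average tends to $c\mu_2$ in probability. Moreover,

$$\sqrt n(\hat r-r)=[\nu_1(I)-r\nu_2(I)]/\hat\mu_2 ,$$

so the third term is $-c\,\nu_1(I)+cr\,\nu_2(I)+o_P(1)$.

By (5), $H=cI+b-a-I$. Thus (6) becomes

$$X=-\nu_0(I)-\nu_1(H)+cr\,\nu_2(I)+o_P(1).$$

The three sums are independent, and each has i.i.d. terms of finite variance. The central limit theorem completes the proof. $\square$

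Let us turn to Sedyakin's model. Suppose that the densities $f_1,f_2$ are continuous and positive on $(0,\infty)$. For $0<y<\infty$ and $0\le z\le\infty$ set

$$q(y,z)=\frac{F_1(z)-F_1(y)}{F_2(z)-F_2(y)}\quad(z\ne y),\qquad q(y,y)=\frac{f_1(y)}{f_2(y)},\qquad M(y)=\sup_zq(y,z).$$

We have $M\ge1$, because $F_2(y)q(y,0)+S_2(y)q(y,\infty)=1$. The tail condition is

$$\int S_1(x)M(g^{-1}(x))\,dx<\infty. \tag{7}$$

The function $M$ is locally bounded, so (7) restricts the integrand only near $0$ and $\infty$. The condition holds whenever $f_1/f_2$ is bounded, since $q(y,z)$ is a weighted average of this ratio.

We use two standard consequences of Donsker's theorem for a continuous c.d.f. [11, Theorem 19.3 and Lemma 19.24]:

$$\sup|D_j|=O_P(1);\qquad D_j(\hat y)-D_j(y)\xrightarrow{P}0\quad\text{if }\hat y\xrightarrow{P}y,\ y\text{ fixed}. \tag{8}$$

**Theorem 3.2:** *Let $f_1,f_2$ be continuous and positive on $(0,\infty)$, and let (2), (7) and $H_0$ hold. Then $X\xrightarrow{\mathcal D}N(0,\sigma^2)$, with*

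$$\sigma^2=\mathbf{Var}(T_{01})+\frac1{l_1}\mathbf{Var}(H(T_{11}))+\frac1{l_2}\mathbf{Var}(Q(T_{21})),$$

$$Q(x)=\int_0^x\frac{S_2(y)}{f_1(g(y))}\,dF_1(y),\qquad H(x)=Q(g^{-1}(x))+b(x)-a(x)-x .$$

By (5), this is the formula of [1] except that $H$ contains $Q(g^{-1}(x))$ in place of $Q(x)$.

**Proof:** For $x>0$ put

$$y=g^{-1}(x),\qquad \hat y=\inf\{t:\hat F_2(t)>\hat F_1(x)\}.$$

Then $\hat y$ is one of the $T_{2i}$ or $\infty$, and $\hat g(t)\le x$ if and only if $t<\hat y$. Almost surely the data have no ties, so $\hat G(x)=\hat F_1(\hat y)$ and $0\le\hat F_2(\hat y)-\hat F_1(x)\le1/n_2$ for all $x$. Since $F_2(y)=F_1(x)$ and $G(x)=F_1(y)$, we obtain

$$\sqrt n[F_2(\hat y)-F_2(y)]=D_1(x)-D_2(\hat y)+\varepsilon,\qquad 0\le\varepsilon\le\sqrt n/n_2, \tag{9}$$

$$\sqrt n[\hat G(x)-G(x)]=D_1(\hat y)+q(y,\hat y)[D_1(x)-D_2(\hat y)+\varepsilon]. \tag{10}$$

Set

$$L(x)=D_1(y)+q(y,y)[D_1(x)-D_2(y)],\qquad \rho=\sqrt n\,\hat S_1(\hat G-G)-S_1L .$$

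For fixed $x$, (8) and (9) imply $\hat y\xrightarrow{P}y$. Then (8), (10) and the continuity of $q(y,\cdot)$ imply $\rho(x)\xrightarrow{P}0$. Furthermore, for all $x$,

$$|\rho(x)|\le2BM(y)[\hat S_1(x)+S_1(x)],\qquad B=\sup|D_1|+\sup|D_2|+\sqrt n/n_2=O_P(1).$$

So for each constant $N$, the expectation $\mathbf E(|\rho(x)|\mathbf 1_{\{B\le N\}})$ tends to zero by bounded convergence and is at most $4NM(y)S_1(x)$. By (7) and dominated convergence its integral tends to zero. Since $N$ is arbitrary, $Z=\int S_1L\,dx+o_P(1)$.

Put $h(x)=S_1(x)q(y,y)$. The substitution $x=g(y)$, with $g'(y)=f_2(y)/f_1(g(y))$, gives $\int_0^{g(t)}h\,dx=Q(t)$. In particular $Q$ is bounded, by (7). Now (4) gives

$$\int S_1L\,dx=-\nu_1(b)-\nu_1(Q\circ g^{-1})+\nu_2(Q).$$

By (6), $X=-\nu_0(I)-\nu_1(H)+\nu_2(Q)+o_P(1)$, and the central limit theorem applies. $\square$

## 4. Examples

**Standard families.** Let $F_2(t)=F_1(rt)$ with $r\le1$. For the exponential, Weibull, gamma and log-logistic laws $f_1/f_2$ is bounded, so (7) holds. For the lognormal law $f_1/f_2$ is non-increasing, so $M=F_1/F_2$. This function is bounded at infinity, and by Mills' ratio it is equivalent to $f_1/f_2$ at zero. Hence in this case (7) holds exactly when $Q$ is finite, that is, whenever the variance formula has a meaning.

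The next two examples show why Theorem 3.2 must differ from the statement in [1].

**The variance must be corrected.** Let $S_1(x)=e^{-x}$ and $S_2(x)=e^{-x/2}$. Theorem 3.2 applies, with

$$Q(x)=1-e^{-x},\qquad H(x)=\tfrac52-2x-e^{-x/2}-\tfrac32e^{-2x},\qquad \mathbf{Var}(H(T_{11}))=\tfrac{467}{210}.$$

The function printed in [1] is $H(x)+e^{-2x}-e^{-x}$, and it gives the different value $\frac{664}{315}$. The discrepancy enters the proof in [1] when the limit terms are collected and, in the notation used there, $U_1(g(y))$ is replaced by $U_1(y)$.

**Condition (7) cannot simply be omitted.** Let $\phi$ be a continuous probability density on $\mathbb R$ vanishing outside $(0,1)$. Set

$$m_k=2^{5^k},\qquad u_k=m_k^{-2},\qquad \psi_j(u)=\sum_{k\ge1}\frac{2^{-k}}{u_k}\,\phi\Big(\frac u{u_k}-j\Big),\quad j=1,2 .$$

The $k$-th term has integral $2^{-k}$ and vanishes outside $(ju_k,(j+1)u_k)$. These intervals are disjoint and accumulate only at $0$. So $\psi_1,\psi_2$ are continuous on $(0,1]$ and $\psi_1\psi_2=0$. Define

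$$A(u)=\int_0^u\Big(\frac1{1-v}+\psi_1(v)\Big)dv,\qquad R(u)=\int_0^u\frac{1+\psi_2(v)}2\,dv,\qquad F_1=A^{-1},\quad F_2=R^{-1}\circ F_1,$$

and let $H_0$ hold. Both densities are continuous and positive on $(0,\infty)$. All moments are finite, since $S_1(x)\le e^{1-x}$ and $S_2\le2S_1$. Also

$$Q(\infty)=\int_0^1(1-u)R'(u)A'(u)\,du\le\tfrac32 .$$

Thus the assumptions of [1] are satisfied, and both the printed and the corrected variance are finite.

Take $n=m_k$, $n_1=n_2=n/2$ and let $k\to\infty$. With probability at least $1-3nu_k\to1$, all the uniform variables $F_j(T_{ji})$, $j=1,2$, exceed $3u_k$. We work on this event, with the notation of the preceding proof. We have $F_2(\hat y)>3u_k$ for every $x$, and

$$\sqrt n[\hat G(x)-G(x)]=D_1(\hat y)+\sqrt n\,d(x),\qquad d(x)=R(F_2(\hat y))-R(F_2(y)).$$

On $[3u_k,1]$ the derivative $R'$ is bounded by a number $\Lambda_k=O(1/u_{k-1})=O(n^{2/5})$. If $d(x)<0$, then both arguments of $R$ lie in this interval. So (9), which does not depend on (7), gives $\sqrt n\,d(x)\ge-\Lambda_kB$ for all $x$.

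The interval $[A(u_k),A(2u_k)]$ has length at least $2^{-k}$. On it $\hat S_1=1$ and $d\ge R(3u_k)-R(2u_k)\ge2^{-k-1}$. Since $\int\hat S_1\,dx=\hat\mu_1$, it follows that

$$Z\ge2^{-2k-1}\sqrt n-(1+\Lambda_k)B\hat\mu_1=2^{-2k-1}\sqrt n-O_P(n^{2/5}).$$

Here $4^{-k}n^{1/10}\to\infty$, and the other terms of (6) are $O_P(1)$. So $X\to+\infty$ in probability along this sequence, and $X$ has no limit distribution.
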